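\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\LARGE\bf Spectral Moment Control of Robot Networks:
A Counterexample to Global Convergence and a Short Proof of
Local Convergence for Generic Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of robots can shape the eigenvalues of its communication network by
moving. Zavlanos, Preciado and Jadbabaie stated that a gradient controller
with a barrier brings the first $s$ spectral moments arbitrarily close to
their targets whenever they start above them. We show that this theorem
cannot be proved at its intended strength. Read literally, it is vacuous
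for realizable targets, since the first moment is always zero. With that
moment omitted, it is false for every $s\geq3$ in dimension at least two,
on an open set of initial and target formations. We then give a short proof
of its conclusion, for the same controller, under either of two added
assumptions: the target avoids a null set and the initial moment error is
below a target-dependent threshold, or $s=2$, the target is positive and the
robots start at distinct points. In both cases, for small barrier constants
$\epsilon_k$, convergence is exponential and the final error in the $k$-th
moment is exactly $\epsilon_k^{1/4}$.
\end{abstract}

\section{Introduction}

How well a group of robots can coordinate depends on the spectrum of the
network that connects them. When links weaken with distance, this spectrum
is a function of the robots' positions and can itself be made a control
objective. Spectral moments are convenient variables for the purpose, being
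polynomials in the link weights.

Moments of the Laplacian were regulated by adding and deleting links in
\cite{PZJP}. Zavlanos, Preciado and Jadbabaie \cite{ZPJ} treated continuous
motion, with adjacency weights that decay exponentially in the $\ell_1$
distance. Their main result \cite[Theorem~5]{ZPJ} asserts convergence from
every configuration whose moments exceed the desired ones. The argument
combines convexity on a polytope, a limit in which the barrier is discarded,
and a permutation of coordinates. We know of no other proof and of no
earlier correction. For the related task of controlling the spatial moments
of a swarm, local guarantees under rank conditions appear in \cite{Liu,CG}.

In this paper we show that the theorem of \cite{ZPJ} is false in its intended
meaning, so we do not prove it at full strength. We prove its conclusion for
almost every target formation when the initial moment error is small. When
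only the second moment is controlled, we prove it for every positive target
and every admissible start with distinct positions. The proof completes a
square in the potential and bounds the speed of the team from below by the
net force across a gap between robots. It uses no convexity of the cost, no
permutation argument and no limit in the barrier constants. For the
remaining targets we obtain a weaker local statement about the moments alone.

Our tools are classical. The passage from a gradient inequality to
exponential decay and finite length is due to Polyak \cite{Pol} and
\L ojasiewicz \cite{Loj}; see \cite{OS} for least squares with a full-rank
Jacobian and \cite{CG} for swarms. Gap coordinates express the usual
decomposition of an $\ell_1$ metric into cuts \cite{DL}. Our exceptional set
is modeled on the generalized critical values of \cite{KOS}, whose role as
limit values of gradient flows is discussed in \cite{KGDJ}. The main
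counterexample adapts a familiar obstruction in formation control, namely
that collinear robots remain collinear \cite{DF}. In the $\ell_1$ metric, a
whole open set of configurations behaves as if it were collinear.

Section~\ref{sec_prelim} fixes notation and states the claim of \cite{ZPJ}.
Section~\ref{sec_control} derives the closed loop and proves the convergence
results. Section~\ref{sec_counter} contains the counterexamples, which rely
only on Section~\ref{sec_loop}.

\section{Preliminaries \& Problem Definition}\label{sec_prelim}

\subsection{Notation and Preliminaries}

Fix $c>0$, $d\geq1$ and $2\leq s\leq n$. Robot $i\in\{1,\dots,n\}$ has
position $x_i\in\mathbb R^d$, with coordinates $x_{ir}$. Put
$D_{ij}=\|x_i-x_j\|_1$, and let $A(x)$ have entries $a_{ij}=e^{-cD_{ij}}$ for
$i\neq j$ and $a_{ii}=0$. The spectral moments are
$m_k(x)=\frac1n\mathbf{tr}A^k(x)$. Since $m_1\equiv0$, we write
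$m=(m_2,\dots,m_s)$, and sums over $k$ run from $2$ to $s$. Vector
inequalities are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Sort the robots along each axis, breaking ties arbitrarily, and call the
resulting $d$ lists an \emph{ordering} $\pi$. Consecutive robots in these
lists determine $N=d(n-1)$ \emph{gaps}, of lengths $\gamma_\alpha\geq0$. The
distance $D_{ij}$ is the total length of the gaps that separate $i$ from $j$.
Thus $a_{ij}$ is a monomial in the variables $p_\alpha=e^{-c\gamma_\alpha}$,
and
\[
m(x)=M_\pi(p)
\]
for a polynomial map $M_\pi$. We study this map on the compact cube
$[0,1]^N$, where $p_\alpha=1$ is a tie and $p_\alpha=0$ is an infinite gap.
Set
\[
v_\alpha(p)=p_\alpha(1-p_\alpha)\frac{\partial M_\pi}{\partial p_\alpha}(p).
\]
The \emph{exceptional set} $\Sigma$ consists of the values $M_\pi(p)$, over
all $\pi$ and all $p\in[0,1]^N$ at which the vectors $v_\alpha(p)$ fail to
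span $\mathbb R^{s-1}$. It is compact. The next lemma shows that it is
small; the convergence proof does not use the lemma.

\begin{lemma}\label{lem_generic}
The set $\Sigma$ has measure zero, and $m(x)\notin\Sigma$ for almost every
$x\in\mathbb R^{dn}$.
\end{lemma}

\begin{proof}
On a relatively open face of the cube, the $v_\alpha$ span the image of the
differential of $M_\pi$ restricted to that face. The critical values of a
smooth map form a null set (Sard's theorem), so $\Sigma$ is null.

For the second assertion it suffices that $m$ be a submersion almost
everywhere. Algebraically independent real polynomials have independent
gradients almost everywhere (the Jacobian criterion), so we check that the
components of $M_\pi$ are algebraically independent. We may set
$p_\alpha=1$ on all axes but the first, which leaves variables
$p_1,\dots,p_{n-1}$. Let $e_k$ be the $k$-th elementary symmetric function of
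the eigenvalues of $I+A$. By Newton's identities it is a polynomial in
$m_2,\dots,m_k$, so it suffices to treat $e_2,\dots,e_s$.

On $H_k=\{p_k=\dots=p_{n-1}=1\}$ the matrix $I+A$ has at most $k$ distinct
rows. Hence $e_k\equiv0$ on $H_{k-1}$. However, $e_k=n-k+1\neq0$ at the point
of $H_k$ with $p_1=\dots=p_{k-1}=0$. A nonzero relation among
$e_2,\dots,e_k$ on $H_k$ can therefore be divided by the largest possible
power of its last variable and restricted to $H_{k-1}$. This gives a nonzero
relation among $e_2,\dots,e_{k-1}$ there. Descending from $k=s$, we would
reach a nonzero constant equal to zero.
\end{proof}

\subsection{Problem Definition}

A target $m^\star$ is \emph{realizable} if $m^\star=m(x^\star)$ for some
formation $x^\star$. Let $g_k=m_k-m_k^\star$ and
$\phi(y)=\sum_k(y_k-m_k^\star)^2/(4k)$. The cost, barrier and admissible set
of \cite{ZPJ} are
\[
f=\phi\circ m,\qquad b=\sum_k\frac{\epsilon_k}{4k\,g_k^2},\qquad
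\mathcal F=\{x\mid m(x)>m^\star\},
\]
with $\epsilon_k>0$, and the closed loop is
\begin{equation}\label{eq_flow}
\dot x=-\nabla(f+b)(x).
\end{equation}

\begin{claim}[Theorem 5 of \cite{ZPJ}]\label{claim}
Let $m^\star$ be realizable and $x(0)\in\mathcal F$. For small $\epsilon_k$,
the solution of \eqref{eq_flow} has a limit $\tilde x$, and $m(\tilde x)$ can
be brought arbitrarily close to $m^\star$ by decreasing the $\epsilon_k$.
\end{claim}

In \cite{ZPJ} the index $k=1$ is included in $f$, $b$ and $\mathcal F$. A
realizable target has $m_1^\star=0$, so $\mathcal F$ is then empty and the
statement has no content. Claim~\ref{claim} omits this index, as is needed
to make sense of the simulations in \cite{ZPJ}. Our problem is to determine
when the claim holds.

\section{Control of Spectral Moments}\label{sec_control}

\subsection{The Closed-Loop System}\label{sec_loop}

Completing the square shows that $f+b$ differs by a constant from
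\[
W=\sum_k\frac1{4k}\Big(g_k-\frac{\sqrt{\epsilon_k}}{g_k}\Big)^2 .
\]
On $\mathcal F$, this function vanishes exactly when $g_k=\epsilon_k^{1/4}$
for all $k$. Its derivatives with respect to the moments are
\[
w_k=\frac1{2k}\Big(g_k-\frac{\sqrt{\epsilon_k}}{g_k}\Big)
\Big(1+\frac{\sqrt{\epsilon_k}}{g_k^2}\Big).
\]
The last factor exceeds one, so
\begin{equation}\label{eq_square}
\|w\|^2\geq W/s .
\end{equation}
Since $d(\mathbf{tr}A^k)=k\,\mathbf{tr}(A^{k-1}dA)$, the force between robots
$i$ and $j$ is
\[
\kappa_{ij}=-\frac{\partial W}{\partial D_{ij}}
=\frac{2c}{n}\,a_{ij}\sum_k k\,w_k[A^{k-1}]_{ij}=\kappa_{ji},
\]
and \eqref{eq_flow} reads
\begin{equation}\label{eq_force}
\dot x_{ir}=\sum_{j\neq i}\kappa_{ij}\sigma_{ijr},\qquad
\sigma_{ijr}=\operatorname{sgn}(x_{ir}-x_{jr}).
\end{equation}
At a tie we allow any values $\sigma_{ijr}=-\sigma_{jir}\in[-1,1]$. A
\emph{solution} is a locally absolutely continuous curve in $\mathcal F$ that
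satisfies \eqref{eq_force} almost everywhere. This covers Filippov solutions
as well as the convention $\operatorname{sgn}0=0$. Local solutions exist
because the right-hand side is upper semicontinuous with nonempty compact
convex values \cite[\S7]{Fil}.

\begin{lemma}\label{lem_motion}
Every solution extends to $[0,\infty)$, with $w$ bounded and each $g_k$
bounded away from zero. For almost every $t$,
\begin{equation}\label{eq_energy}
\dot W=-\|\dot x\|^2 ,
\end{equation}
and, if $S$ is the set of robots above a gap $\alpha$ of positive length,
\begin{equation}\label{eq_cut}
\sqrt n\,\|\dot x\|\geq\Big|\sum_{i\in S,\,j\notin S}\kappa_{ij}\Big|
\geq c\,|w^Tv_\alpha| .
\end{equation}
The outer inequality also holds for gaps of length zero.
\end{lemma}

\begin{proof}
If $y(t)$ and $|y(t)|$ are both differentiable at a zero of $y$, both
derivatives vanish there. Hence
$\dot D_{ij}=\sum_r\sigma_{ijr}(\dot x_{ir}-\dot x_{jr})$ almost everywhere,
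and $\dot W=-\sum_{i<j}\kappa_{ij}\dot D_{ij}=-\|\dot x\|^2$. So $W$ does not
increase, which confines each $g_k$ to a compact subset of $(0,\infty)$. Then
$w$ and $\dot x$ are bounded, and the solution can be continued indefinitely.

Next, sum \eqref{eq_force} over $i\in S$, on the axis $r$ of the gap. Forces
within $S$ cancel, leaving
\[
\sum_{i\in S}\dot x_{ir}=\sum_{i\in S,\,j\notin S}\kappa_{ij}
=-\frac{\partial W}{\partial\gamma_\alpha}
=c\,p_\alpha w^T\frac{\partial M_\pi}{\partial p_\alpha}.
\]
This gives \eqref{eq_cut}. A gap of length zero has $v_\alpha=0$.
\end{proof}

\subsection{Convergence Analysis}

Define the threshold
\[
\rho=\inf\{\phi(y)\mid y\in\Sigma,\ y\geq m^\star\}.
\]
It is positive whenever $m^\star\notin\Sigma$. By Lemma~\ref{lem_generic},
this is so for almost every target formation.

\begin{theorem}\label{thm_main}
Let $x(0)\in\mathcal F$, and assume either that
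\begin{itemize}
\item[(i)] $f(x(0))<\rho$, or that
\item[(ii)] $s=2$, $m_2^\star>0$, and the points $x_i(0)$ are distinct.
\end{itemize}
Then there are $\epsilon_0,\lambda>0$ such that, whenever
$0<\epsilon_k<\epsilon_0$ for all $k$, every solution of \eqref{eq_flow} from
$x(0)$ has a limit $\tilde x$, and
\begin{gather*}
m_k(\tilde x)=m_k^\star+\epsilon_k^{1/4}\qquad(2\leq k\leq s),\\
\|x(t)-\tilde x\|\leq\frac2\lambda\sqrt{f(x(0))}\;e^{-\lambda^2t/2}.
\end{gather*}
\end{theorem}

\begin{proof}
Take $\epsilon_0\leq\min_kg_k(x(0))^4$, so that $w>0$ and $W\leq f$ at $t=0$.
It suffices to find $\nu>0$, independent of the $\epsilon_k$, with
\begin{equation}\label{eq_speed}
\|\dot x\|\geq\nu\|w\|\quad\text{for almost every }t.
\end{equation}
Indeed, put $\lambda=\nu/\sqrt s$. By \eqref{eq_square} and
\eqref{eq_energy}, as long as $W>0$,
\[
\dot W\leq-\lambda^2W,\qquad
\|\dot x\|\leq-\frac2\lambda\frac{d}{dt}\sqrt W .
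\]
If $W$ reaches zero, the motion stops. So $W$ decays exponentially and the
path after time $t$ has length at most $\frac2\lambda\sqrt{W(x(t))}$. Both
conclusions follow.

\emph{Case (i).} Fix $\delta$ with $f(x(0))<\delta<\rho$, and decrease
$\epsilon_0$ so that $f+b\leq\delta$ at $t=0$. By \eqref{eq_energy},
$m(x(t))$ stays in the compact set
$K=\{y\geq m^\star\mid\phi(y)\leq\delta\}$, which misses $\Sigma$. The
continuous function $\max_\alpha|u^Tv_\alpha(p)|$ is therefore positive for
$\|u\|=1$ and $p\in[0,1]^N\cap M_\pi^{-1}(K)$. By compactness it has a
positive lower bound, common to the finitely many orderings. Now
\eqref{eq_cut} gives \eqref{eq_speed}.

\emph{Case (ii).} Here $\kappa_{ij}=\beta a_{ij}^2$ with $\beta=4cw_2/n$. We
have $\beta\geq0$ throughout, since $w_2=0$ implies $W=0$ and stops the
motion. Robots never collide. To see this, note that $x_{ir}>x_{jr}$ implies
$\sigma_{ilr}\geq\sigma_{jlr}$ for all $l\neq i,j$, and hence
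\[
\dot x_{ir}-\dot x_{jr}\geq-\beta\sum_{l\neq i,j}|a_{il}^2-a_{jl}^2|
\geq-2cn\beta D_{ij}.
\]
Thus $\dot D_{ij}\geq-2cnd\beta D_{ij}$ with $\beta$ bounded, and $D_{ij}$
stays positive. The closest pair $i,j$ is consequently separated by a gap of
positive length, and it has $a_{ij}^2\geq m_2/n$. All forces are nonnegative,
so \eqref{eq_cut} gives $\sqrt n\|\dot x\|\geq\beta m_2^\star/n$, which is
\eqref{eq_speed}.
\end{proof}

\begin{remark}[The assumptions]
Condition (i) involves only the initial moments. It allows ties and changes
of ordering, and it does not presuppose that the target is realizable. For
almost every $x^\star$ it is met by $x(0)=\theta x^\star\in\mathcal F$ with
$\theta<1$ close to one. In (ii), distinctness cannot simply be deleted,
because a team gathered at one point is a stationary solution of
\eqref{eq_force}.
\end{remark}

For targets in $\Sigma$, condition (i) is never met. The next result applies
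to all targets, but it is weaker: it fixes the ratios of the barrier
constants and does not assert that the positions converge.

\begin{proposition}\label{prop_all}
Fix any $m^\star$ and any $\bar\epsilon_2,\dots,\bar\epsilon_s>0$, and let
$\epsilon_k=\tau\bar\epsilon_k$. There is $\rho'>0$ such that, if
$x(0)\in\mathcal F$ and $f(x(0))<\rho'$, then
$\limsup_{t\to\infty}f(x(t))\to0$ as $\tau\downarrow0$, for any choice of
solutions.
\end{proposition}

\begin{proof}
Write $f+b=\Phi_\tau\circ m$. Let $C_\tau$ be the set of critical values of
the functions $\Phi_\tau\circ M_\pi$ on the open faces of the cube, restricted
to $M_\pi>m^\star$. We use two standard facts of semialgebraic geometry
\cite{BCR}. First, a smooth semialgebraic function has finitely many critical
values, so $C_\tau$ is finite. Second, a semialgebraic family of finite subsets
of $\mathbb R$ consists, for small $\tau>0$, of finitely many branches, each
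with a finite or infinite limit as $\tau\downarrow0$. Let $\rho'$ be the least
nonzero limit of a branch of $C_\tau$, or $\infty$ if there is none.

Along a solution, $f+b$ decreases to some $h\geq0$. By \eqref{eq_energy},
there are times $t_j\to\infty$ at which \eqref{eq_cut} holds and
$\dot x\to0$. Pass to a subsequence with a fixed ordering and with
$p(t_j)\to p$. Lemma~\ref{lem_motion} gives $M_\pi(p)>m^\star$ and
$w^Tv_\alpha=0$ at $p$ for all $\alpha$, so $h\in C_\tau$. Since
$h\leq f(x(0))+O(\tau)$, for small $\tau$ it lies on a branch with limit
zero. Finally, $\limsup_tf(x(t))\leq h$.
\end{proof}

\section{Counterexamples}\label{sec_counter}

We now show that Claim~\ref{claim} fails once the third moment is controlled.
The idea is that robots near a diagonal stay near it, and that such robots
cannot imitate the moments of a large equilateral triangle.

\begin{theorem}\label{thm_false}
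Let $d\geq2$ and $3\leq s\leq n$. There are nonempty open sets
$U,U^\star\subset\mathbb R^{dn}$ with the following property. If $x(0)\in U$
and $m^\star=m(x^\star)$ with $x^\star\in U^\star$, then $x(0)\in\mathcal F$,
and for all sufficiently small $\epsilon_k>0$ the solution of \eqref{eq_flow}
is unique, smooth and satisfies
\[
m_2(x(t))>2m_2^\star>0\quad\text{for all }t\geq0 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal P=\{x\mid x_{1r}<\dots<x_{nr}\text{ for all }r\}$. In
$\mathcal P$ we have $a_{il}=a_{ij}a_{jl}$ for $i<j<l$, so
\begin{equation}\label{eq_line}
m_3=\frac6n\sum_{i<j<l}a_{ij}^2a_{jl}^2
\leq\frac3n\Big(\sum_{i<j}a_{ij}^2\Big)^2=\frac{3n}4m_2^2 .
\end{equation}
Put $\eta=1/(4cd)$, $\mu=2/(ne^2)$ and
\[
U=\{x\mid |x_{ir}-iL|<\eta\text{ for all }i,r\}.
\]
Take $L$ so large that $U\subset\mathcal P$ and
$\sum_km_k^2/(4k)<\mu^2/32$ on $U$. Let $U^\star$ be the open set of
formations whose moments satisfy
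\begin{equation}\label{eq_target}
m_3^\star>3n(m_2^\star)^2,\qquad
m_k^\star<\inf_Um_k\quad(2\leq k\leq s).
\end{equation}
These infima are positive because $U$ is bounded. To see that $U^\star$ is
nonempty, place robots in a coordinate plane at $(\ell,\ell)$ and at
$(2\ell j,0)$ for $0\leq j\leq n-2$. All weights are at most $a=e^{-2c\ell}$,
and one triangle has all three weights equal to $a$. Hence
$m_2^\star\leq na^2$ and $m_3^\star\geq6a^3/n$, and \eqref{eq_target} holds for
large $\ell$.

Now let $x(0)\in U$ and $x^\star\in U^\star$. At $t=0$ we have $0<g_k<m_k$, so
$x(0)\in\mathcal F$, and $f+b<\mu^2/32$ for small $\epsilon_k$. This bound
persists by \eqref{eq_energy}, and it gives $g_2<\mu/2$. Also
$m_2^\star<m_2(x(0))<\mu/2$. Therefore $2a_{ij}^2/n\leq m_2<\mu$, that is,
\begin{equation}\label{eq_far}
D_{ij}>1/c\quad\text{for all }i\neq j\text{ and }t\geq0 .
\end{equation}
While $x\in\mathcal P$, the velocity $\dot x_{ir}$ in \eqref{eq_force} does not
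depend on $r$. The differences $x_{iq}-x_{ir}$ are thus constant, and smaller
than $2\eta$ in absolute value. At a first exit from $\mathcal P$ we would have
$x_{ir}=x_{jr}$ for some $r$ and $i\neq j$. Then $|x_{iq}-x_{jq}|<4\eta$ for
all $q$, so $D_{ij}<1/c$, contradicting \eqref{eq_far}.

The solution therefore remains in $\mathcal P\cap\mathcal F$, where the vector
field is smooth. There, \eqref{eq_line} and \eqref{eq_target} give
$\frac{3n}4m_2^2\geq m_3>m_3^\star>3n(m_2^\star)^2$.
\end{proof}

The claim also fails on the line, even though the target can then be realized
without changing the initial order of the robots.

\begin{example}[Three Robots on a Line]\label{ex_line}
Let $d=1$, $n=s=3$ and $x_1<x_2<x_3$. With $P=a_{12}^2$ and $Q=a_{23}^2$,
\[
m_2=\tfrac23(P+Q+PQ),\qquad m_3=2PQ .
\]
The formation with $(P,Q)=(\frac12,\frac18)$ gives the target
$m^\star=(\frac{11}{24},\frac18)$. Start at $x=(-y,0,y)$ with $P=Q=\frac12$,
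where $m=(\frac56,\frac12)>m^\star$. By uniqueness and reflection symmetry,
the solution keeps the form $(-y,0,y)$ while $y>0$. On such configurations,
$m_2>m_2^\star$ means $P>\sqrt{27}/4-1>0.299$, and $f$ is strictly increasing
in $P$ on this range. For small $\epsilon_k$, \eqref{eq_energy} then keeps $P$
below $\frac34$. So $y$ stays in a compact subinterval of $(0,\infty)$, and it
converges because it solves a scalar autonomous equation. At the limit,
\[
m_3(\tilde x)>2(0.299)^2>m_3^\star+\tfrac1{20},
\]
however small the $\epsilon_k$ are.
\end{example}

\begin{remark}[The earlier argument]
The counterexamples isolate two errors in \cite{ZPJ}. First, a realization of
the target is moved into the initial polytope by permuting coordinates.
Different axes may need different permutations, and these do not preserve
distances. By \eqref{eq_line}, the targets of Theorem~\ref{thm_false} have no
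realization in the closure of $\mathcal P$. Second, $\partial\mathcal F$ is
identified with $\{f=0\}$. In fact the boundary is reached as soon as one
moment meets its target, and the barrier can then halt the others, as in
Example~\ref{ex_line}.
\end{remark}

\section{Conclusions and Future Research}

The controller of \cite{ZPJ} does not reach its target from every admissible
start. For $s\geq3$ and $d\geq2$ it fails on an open set of data, so no
genericity assumption alone can restore the original theorem. Under either
hypothesis of Theorem~\ref{thm_main}, a completed square and a balance of
forces give exponential convergence and the exact final error.

We have not estimated the threshold $\rho$, and we do not claim that it is
optimal. It also remains to decide whether the positions converge in
Proposition~\ref{prop_all}, and whether Claim~\ref{claim} holds on the line
for almost every start.

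\end{document}
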